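\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}{\textsc{CrossCore}\xspace}
\newcommand{\ada}{\textsc{AdaCore}\xspace}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomized Training on Second Order Coresets:\\ The Optimal Convergence Neighborhood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order coresets replace a training set by weighted subsets whose preconditioned gradient is within $\eps$ of that of the full data. For a smooth and strongly convex loss with condition number $\kappa$, the main theorem of Pooladzandi, Davini and Mirzasoleiman states that Newton's method on such subsets reaches a neighborhood of the optimum of radius $\kappa\eps$. We show that, under the same assumptions, the optimal radius is $\Theta(\sqrt\kappa\,\eps)$ in every dimension $d\ge2$, with absolute constants. The bound on the excess loss improves by a factor of order $\kappa/\log\kappa$. Randomization is necessary, as no deterministic method improves on $\kappa\eps$ at all. We also propose \alg, an explicit method based on the fact that a Newton step from a random point between two models favors the better model, although no loss is ever evaluated. It reaches the optimal radius up to a factor $O(\sqrt d\log(2\kappa d))$. Finally, we determine the cost of the improvement. For large $K$ with $d\le K\le\sqrt\kappa/7$, shrinking the radius by a factor $K$ takes $K^{\Theta(d)}$ coreset selections, up to a factor polynomial in $\kappa$.
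\end{abstract}

\section{Introduction}
Coreset methods reduce the cost of learning by updating a model on a small weighted subset of its training examples. The subset reproduces the full-data update only approximately. Its error may be biased, so it need not average out, and training ends in a neighborhood of the optimal solution. The size of this neighborhood measures what is lost by discarding the other examples.

\citet{adacore} introduced \ada, which selects subsets that match the gradient preconditioned with the Hessian up to an error $\eps$. Their main theorem concerns an $\alpha$-strongly convex and $\beta$-smooth loss, and gives a neighborhood of radius $\kappa\eps$ for Newton's method, where $\kappa=\beta/\alpha$. This radius looks unavoidable. An error $\eps$ in the Newton direction can correspond to an error $\beta\eps$ in the gradient, and gradients with that error cannot distinguish two quadratics of curvature $\alpha$ whose minimizers are $2\kappa\eps$ apart.

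Here, we ask how accurately a model can be trained from such preconditioned gradients. There are three obstacles to a smaller radius. First, a Newton direction can be short because the curvature is large at the current point, even when the optimum is far away. Second, the assumptions give no modulus of continuity for the Hessian, so the direction at one point says little about the directions nearby. Third, the guarantee on the subsets says nothing about loss values, so we cannot test which of two models is better.

We first sharpen the analysis of Newton's method itself, improving the known decrease per step by a factor of at least $\kappa^2$. We prove that its radius $\kappa\eps$ is exactly the best possible for deterministic methods. Our main result is that randomized methods do polynomially better. One of them reaches, with high probability, distance $7\sqrt\kappa\,\eps$ and excess loss $O(\beta\eps^2\log 2\kappa)$, in place of $\kappa\eps$ and $\kappa\beta\eps^2/2$. For $d\ge2$, no method can guarantee a distance below $\sqrt\kappa\,\eps/13$.

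Next, we study how many subsets are needed. We propose \alg, which uses only convex combinations, grid perturbations and damped Newton steps, and which trades the radius against the number of selections. This number is polynomial in $\kappa$ in each fixed dimension and exponential in $d$. We prove that the exponential dependence is necessary for every method that improves on $\kappa\eps$ by more than a fixed constant factor. Thus the smaller radius is a guarantee for models with few parameters, and for very large models our lower bound shows that Newton's method already has the best radius attainable at polynomial cost, up to a constant.

\section{Related Work}
\textsc{Craig} \citep{craig} and \textsc{GradMatch} \citep{gradmatch} select subsets that match the full gradient, and their bounds contain an error floor determined by the matching error. \ada \citep{adacore} is the closest work to ours, and we keep its assumptions. \textsc{Crest} \citep{crest} uses curvature to decide when to reselect, and reaches stationary points of non-convex losses when the bias is small relative to the gradient. We know of no earlier radius below the order $\kappa\eps$ under the \ada assumptions alone.

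Inexact Newton methods are usually analyzed with errors that are relative to the gradient or to the step, together with regularity of the Hessian \citep{dembo,deklerk}. Recent optimal second-order methods allow an inexact Hessian but use exact gradients \citep{chen}. \citet{guan} study the hardness of deterministic second-order optimization when only the gradient is Lipschitz. For absolute adversarial errors in the gradient, \citet{sangsiri} prove a floor that holds for any number of queries. Comparison-based methods optimize without loss values \citep{golovin,richtarik}, but they are given the comparisons, whereas we must build a substitute from Newton directions.

Several of our tools are borrowed. The one-step descent estimate adapts the standard arguments for damped Newton steps \citep{boyd} and biased gradients \citep{ajalloeian}. Random convex combinations are the arithmetic crossover of genetic algorithms \citep{michalewicz}, and smoothing by local averaging is classical; see \citet{duchi}. Our lower bounds use resisting oracles \citep{nemirovski} and a hidden random direction, a device used for erroneous function values by \citet{singer} and \citet{risteski}. To our knowledge, Lemmas \ref{lem:cross} and \ref{lem:path} and the hard instances for Newton directions are new.

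\section{Background and Problem Setting}
Let $\F$ be the class of twice continuously differentiable functions on $\R^d$ whose Hessians lie between $\alpha I$ and $\beta I$, where $0<\alpha\le\beta$. We minimize a training loss $\Lc=\sum_{i\in V}l_i\in\F$ with minimizer $w_*$, gradient $\g$ and Hessian $\HH$. We write
\[
\nn=\HH^{-1}\g,\qquad \lambda^2=\g^T\HH^{-1}\g,\qquad \Delta(w)=\Lc(w)-\Lc(w_*)
\]
for the Newton direction, the squared Newton decrement and the excess loss. For another function $f\in\F$ we write $\nn_f$ and $\lambda_f$.

A \emph{selection} at $w$ produces a subset $S\subseteq V$ with weights $\gamma_j>0$, and returns its preconditioned gradient $\p(w)=\sum_{j\in S}\gamma_j\HH_j(w)^{-1}\g_j(w)$, where $\g_j,\HH_j$ are the derivatives of $l_j$. As in \citet{adacore}, the only assumption on the subset is
\begin{equation}\label{eq:err}
\|\p(w)-\nn(w)\|\le\eps,
\end{equation}
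with $\eps>0$. The subset may depend adversarially on $w$ and on the past, but not on future random choices. Newton's method on the subsets is
\begin{equation}\label{eq:newton}
w_{t+1}=w_t-\p(w_t)/\kappa .
\end{equation}
Theorem 4.1 of \citet{adacore} states that it converges to a $\kappa\eps$-neighborhood of $w_*$, with
\begin{equation}\label{eq:old}
\Lc(w_{t+1})-\Lc(w_t)\le-\frac{\alpha^3}{2\beta^4}\big(\|\g(w_t)\|-\beta\eps\big)^2 .
\end{equation}
We read Eq.~\eqref{eq:old} as a claim for $\|\g(w_t)\|\ge\beta\eps$, since it cannot hold at $w_t=w_*$.

A \emph{method with budget $Q$} knows $\alpha,\beta,\eps$, a starting point $w_0$ and a bound $R\ge\|w_0-w_*\|$. It makes at most $Q$ selections at points chosen adaptively, observes the vectors $\p$, and outputs a point $\hat w$. An \emph{instance} is a training loss together with a selection rule satisfying Eq.~\eqref{eq:err}. Our upper bounds hold for any vectors satisfying Eq.~\eqref{eq:err}, however they are computed. Our lower bounds concern methods that learn about the loss only through these vectors.

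\section{\alg: Randomized Training on Second-order Coresets}
We begin with the reason why deterministic methods stop at radius $\kappa\eps$. We then build \alg from a single randomized step, describe an estimator that attains the optimal radius, and state the guarantees.

\subsection{When Deterministic Training Fails}
Consider the loss $\frac\alpha2\|w-w_*\|^2$. Around finitely many points we can raise its curvature almost to $\beta$, with an arbitrarily small change in its gradient. At these points the Newton direction shrinks by a factor of almost $\kappa$, so an error $\eps$ hides a displacement of the optimum by almost $\kappa\eps$. A deterministic method can be made to visit only such points.

Random points behave differently. If the curvature along a segment is large on average, convexity makes a random point of the segment much better than the average of the endpoints. If it is small and the endpoint losses differ, the Newton decrement is large. In both cases there is progress.

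\subsection{Crossover Newton Steps}
Given models $a,b\in\R^d$, draw $s$ uniformly from $[0,1]$, make one selection at $z=(1-s)a+sb$, and set
\[
\operatorname{cross}(a,b)=z-\p(z)/\kappa .
\]
\begin{lemma}\label{lem:cross}
For all $a,b\in\R^d$, conditionally on any past,
\[
\E\,\Lc(\operatorname{cross}(a,b))\le\frac{\Lc(a)+\Lc(b)}2-\frac{|\Lc(a)-\Lc(b)|}{6\sqrt\kappa}+\frac{\alpha\eps^2}2 .
\]
\end{lemma}
The advantage of the better model is of order $1/\sqrt\kappa$ in every dimension, and repetition amplifies it. For $0<\delta\le1/e$, let $m$ be the smallest odd integer with $m\ge18\kappa\ln(1/\delta)$. For $0\le j\le m$, put $x_{0,j}=a$ if $j<m/2$ and $x_{0,j}=b$ otherwise. Following the triangular pattern of de Casteljau's algorithm, compute
\[
x_{i+1,j}=\operatorname{cross}(x_{i,j},x_{i,j+1}),\qquad 0\le i<m,\quad 0\le j<m-i,
\]
with fresh randomness each time, and define $\operatorname{merge}(a,b)=x_{m,0}$. This takes $m(m+1)/2$ selections.

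\subsection{Scaling up to Many Candidates}
A \emph{tournament} on $2^k$ candidates places them at the leaves of a complete binary tree, merges the two children of every node, and returns the point at the root. This point need not be a candidate, but it is almost as good as the best one.

\begin{lemma}\label{lem:tour}
If the smallest and largest losses of the candidates are $\Lc_{\min}$ and $\Lc_{\max}$, the output $x$ of the tournament satisfies
\[
\E\,\Lc(x)\le\Lc_{\min}+k\delta(\Lc_{\max}-\Lc_{\min})+10k\beta\eps^2\ln(1/\delta).
\]
\end{lemma}

\alg has one parameter, a resolution $N\in[1,\sqrt\kappa]$. Define
\[
Z=\{z\in\mathbb Z^d:\|z\|\le(N+1)\sqrt d\},\quad k=\lceil\log_2|Z|\rceil,\quad \delta=\frac1{16\kappa k},\quad \Lambda=k\ln\frac1\delta .
\]
\begin{enumerate}
\item Take $t_0=\lceil\kappa^2\ln(1+R^2/(\kappa\eps^2))\rceil$ steps of Eq.~\eqref{eq:newton}, and call the result $x_0$.
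\item For $t=0,\dots,T-1$, where $T=\lceil\kappa\rceil$, let $x_{t+1}$ be the output of a tournament on the points $x_t+\eps\sqrt{\Lambda/d}\,z$, $z\in Z$, repeating some of them to fill the $2^k$ leaves.
\item Return $\hat w=\frac1T\sum_{t<T}x_t$.
\end{enumerate}

\subsection{Extracting the Minimizer from Averaged Directions}\label{sec:avg}
The depth of the tournament costs \alg a factor of about $\sqrt d$ in the radius. The following \emph{averaging estimator} removes this factor and all logarithms. It computes $x_0$ as above, and lets $B$ be the closed ball of radius $3\kappa^2\eps$ around $x_0$. It then makes selections at independent uniform points of a slightly larger ball, and averages nearby answers to obtain a vector field $\bar\p$ on $B$. Appendix \ref{app:main} specifies the averaging.

Call $f\in\F$ \emph{compatible} with $\bar\p$ if its minimizer is within $3\kappa\eps$ of $x_0$ and
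\begin{equation}\label{eq:compat}
\ip{\nabla f(w)}{\bar\p(w)}\ge\lambda_f(w)^2-2\eps\|\nabla f(w)\|\qquad\text{for all }w\in B.
\end{equation}
The estimator returns the minimizer of any compatible function, or $x_0$ if there is none. We bound its number of selections, and make no claim about the time needed to find a compatible function. We will show that a slightly smoothed version of $\Lc$ is compatible with high probability. The key fact is that all compatible functions have nearby minimizers.

\begin{lemma}\label{lem:path}
If $f_0,f_1$ are compatible with the same field and have minimizers $y_0,y_1$, then
\[
\|y_1-y_0\|\le2\pi\sqrt\kappa\,\eps,\qquad f_0(y_1)-f_0(y_0)\le4\beta\eps^2(1+\ln4\kappa).
\]
\end{lemma}

\subsection{Convergence Analysis}
Throughout, $\Lc\in\F$ and every selection satisfies Eq.~\eqref{eq:err}. All implicit constants are absolute.

\paragraph{Convergence for Deterministic Methods}
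We start with the update and the learning rate used by \citet{adacore}.

\begin{theorem}\label{thm:det}
(i) The iterates of Eq.~\eqref{eq:newton} satisfy
\begin{gather*}
\Lc(w_{t+1})-\Lc(w_t)\le-\frac{\alpha}{2\beta^2}\big(\|\g(w_t)\|^2-\beta^2\eps^2\big),\\
\Delta(w_t)\le(1-\kappa^{-2})^t\Delta(w_0)+\kappa\beta\eps^2/2 .
\end{gather*}
In particular, $\limsup_t\|w_t-w_*\|\le\kappa\eps$.

(ii) Let $\kappa>1$ and $R\ge\kappa\eps$. For every deterministic method with a finite budget, the supremum of $\|\hat w-w_*\|$ over all instances is at least $\kappa\eps$.
\end{theorem}
For $\|\g(w_t)\|\ge\beta\eps$, the decrease in part (i) is at least $\kappa^2$ times that in Eq.~\eqref{eq:old}.

\paragraph{Convergence for Randomized Methods}
The next theorem is our main result.

\begin{theorem}\label{thm:main}
For every $\zeta\in(0,1)$, the averaging estimator with $t_0+(2\kappa)^{O(d)}\ln(2/\zeta)$ selections satisfies, with probability at least $1-\zeta$,
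\[
\|\hat w-w_*\|\le7\sqrt{\beta/\alpha}\;\eps\qquad\text{and}\qquad\Delta(\hat w)\le5\beta\eps^2(1+\ln4\kappa).
\]
\end{theorem}

The explicit method covers the intermediate radii.

\begin{theorem}\label{thm:cross}
For $1\le N\le\sqrt\kappa$, \alg makes $t_0+O\big((11N)^d\kappa^3\ln^2(2\kappa d)\big)$ selections and satisfies
\[
\E\|\hat w-w_*\|\le50\sqrt\Lambda\,\frac{\kappa\eps}N=O\Big(\sqrt d\,\ln(2\kappa d)\,\frac{\kappa\eps}{N}\Big).
\]
\end{theorem}

\paragraph{Optimality}
Neither the radius $\sqrt\kappa\,\eps$ nor the exponential dependence on $d$ can be avoided.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $R\ge\kappa\eps$. For every randomized method with budget $Q\ge1$, there is an instance on which, with probability at least $1/2$,
\[
\|\hat w-w_*\|\ge\max\Big\{\frac{\sqrt\kappa\,\eps}{13},\ \frac{\kappa\eps}{2700\,(2Q)^{2/(d-1)}}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:trade}
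Let $R=\kappa\eps$ and $2\le d\le K\le\sqrt\kappa/7$. The smallest budget $Q(K)$ with which some method achieves $\|\hat w-w_*\|\le\kappa\eps/K$ with probability at least $2/3$ on every instance satisfies
\[
\tfrac12(K/2700)^{(d-1)/2}\le Q(K)\le K^{O(d)}\kappa^{O(1)} .
\]
\end{corollary}
The upper bounds are proved in Appendix \ref{app:upper}. The lower bounds and the corollary are proved in Appendix \ref{app:lower}.

\section{Conclusion}
Subsets that match the preconditioned gradient within $\eps$ locate the optimum within $\Theta(\sqrt\kappa\,\eps)$ for $d\ge2$, while the earlier radius $\kappa\eps$ is the exact limit of deterministic training. \alg moves between these radii, up to a factor $O(\sqrt d\log(2\kappa d))$, using Newton steps in place of loss comparisons. The cost of a large improvement factor $K\ge d$ is $K^{\Theta(d)}$ selections, up to a polynomial in $\kappa$. We have not determined the constant in this exponent, nor whether the logarithm in the excess loss is needed. Our results are worst-case statements for strongly convex losses, and we make no empirical claims.

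\appendix
\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:det}(i)}
Fix $w$ and write $e=\p-\nn$. By smoothness, $\g=\HH\nn$ and $\alpha\|\p\|^2\le\p^T\HH\p$,
\begin{align}
\Lc(w-\p/\kappa)&\le\Lc(w)-\frac1\kappa\nn^T\HH\p+\frac1{2\kappa}\p^T\HH\p\nonumber\\
&=\Lc(w)-\frac{\lambda(w)^2}{2\kappa}+\frac{e^T\HH e}{2\kappa}
\le\Lc(w)-\frac{\lambda(w)^2}{2\kappa}+\frac{\alpha\eps^2}2.\label{eq:step}
\end{align}
The first claim follows from $\lambda^2\ge\|\g\|^2/\beta$. Since $\|\g\|^2\ge2\alpha\Delta$, we get $\Delta(w_{t+1})\le(1-\kappa^{-2})\Delta(w_t)+\alpha\eps^2/2$. Summing the geometric series gives the second claim, and $\Delta(w)\ge\frac\alpha2\|w-w_*\|^2$ gives the radius. \qed

\medskip
As $\Delta(w_0)\le\beta R^2/2$, the point $x_0$ reached after $t_0$ steps satisfies
\begin{equation}\label{eq:warm}
\Delta(x_0)\le\kappa\beta\eps^2,\qquad\|x_0-w_*\|\le\sqrt2\,\kappa\eps .
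\end{equation}

\subsection{Proof of Lemmas \ref{lem:cross} and \ref{lem:tour}}
\begin{proof}[Proof of Lemma \ref{lem:cross}]
Let $z(s)=(1-s)a+sb$ and $\phi(s)=\Lc(z(s))$. By Eq.~\eqref{eq:step},
\begin{equation}\label{eq:c1}
\E\,\Lc(\operatorname{cross}(a,b))\le\int_0^1\phi\,ds-\frac1{2\kappa}\int_0^1\lambda(z(s))^2ds+\frac{\alpha\eps^2}2 .
\end{equation}
The right side is symmetric in $a,b$, so we may assume $D=\phi(1)-\phi(0)\ge0$. Put $J=\int_0^1s(1-s)\phi''\,ds\ge0$. Integration by parts gives
\begin{align*}
\int_0^1\phi\,ds&=\frac{\phi(0)+\phi(1)}2-\frac J2,\\
\int_0^1s(1-s)\phi'\,ds&=\frac D6+\frac16\int_0^1s(1-s)(1-2s)\phi''\,ds\ge\frac{D-J}6 .
\end{align*}
For every vector $y$ we have $\lambda^2\ge2\g^Ty-y^T\HH y$. At $z(s)$, take $y=\sqrt\kappa\,s(1-s)(b-a)$. Since $s(1-s)\le1/4$,
\[
\int_0^1\lambda(z(s))^2ds\ge\int_0^1\Big(2\sqrt\kappa\,s(1-s)\phi'-\kappa s^2(1-s)^2\phi''\Big)ds\ge\frac{\sqrt\kappa(D-J)}3-\frac{\kappa J}4 .
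\]
Hence the right side of Eq.~\eqref{eq:c1} is at most
\[
\frac{\phi(0)+\phi(1)}2-\frac D{6\sqrt\kappa}-J\Big(\frac12-\frac1{6\sqrt\kappa}-\frac18\Big)+\frac{\alpha\eps^2}2 .
\]
The factor in parentheses is positive, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tour}]
Let $q=1/(6\sqrt\kappa)$. Lemma \ref{lem:cross} remains true if the absolute difference is replaced by the difference with either sign. Taking expectations inside one merge of given points $a,b$,
\[
\E\,\Lc(x_{i+1,j})\le(\tfrac12+q)\,\E\,\Lc(x_{i,j})+(\tfrac12-q)\,\E\,\Lc(x_{i,j+1})+\alpha\eps^2/2 .
\]
Let $\delta'$ be the probability that a $\operatorname{Binomial}(m,\frac12-q)$ variable exceeds $m/2$. Hoeffding's inequality gives $\delta'\le e^{-2q^2m}\le\delta$. Also $m\le20\kappa\ln(1/\delta)$. Unrolling the $m$ rows therefore yields
\begin{equation}\label{eq:merge}
\E\,\Lc(\operatorname{merge}(a,b))\le(1-\delta')\Lc(a)+\delta'\Lc(b)+\omega,\qquad\omega=10\beta\eps^2\ln(1/\delta).
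\end{equation}
The other choice of sign gives the same bound with $\Lc(a)$ and $\Lc(b)$ exchanged.

We apply Eq.~\eqref{eq:merge} at each node of the tree, conditionally on the past. By induction, every node at height $j$ has expected loss at most $\Lc_{\max}+j\omega$. Let $u_j$ be the expected loss of the ancestor at height $j$ of a best leaf, and put $W=\Lc_{\max}-\Lc_{\min}$. Then $u_0=\Lc_{\min}$ and
\[
u_{j+1}\le(1-\delta')u_j+\delta'(\Lc_{\min}+W+j\omega)+\omega .
\]
A second induction gives $u_j\le\Lc_{\min}+j\delta'W+j\omega$. Take $j=k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}
For $s\in[0,1]$, let $y(s)$ minimize $(1-s)f_0+sf_1$. This function is $\alpha$-strongly convex, and its gradient at $x_0$ has norm at most $3\beta\kappa\eps$. Hence $y(s)\in B$. Evaluating all derivatives at $y(s)$, put
\[
v=\nabla f_0-\nabla f_1,\qquad M=(1-s)\nabla^2f_0+s\nabla^2f_1 .
\]
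The optimality condition and the implicit function theorem show that $y$ is continuously differentiable, with
\[
\nabla f_0=sv,\qquad\nabla f_1=-(1-s)v,\qquad y'(s)=M^{-1}v .
\]
Let $P_i=v^T(\nabla^2f_i)^{-1}v$ and $0<s<1$. Dividing Eq.~\eqref{eq:compat} by $s$ for $f_0$, and by $1-s$ for $f_1$, gives
\[
\ip v{\bar\p}\ge sP_0-2\eps\|v\|,\qquad-\ip v{\bar\p}\ge(1-s)P_1-2\eps\|v\| .
\]
The field cancels when we add these inequalities, so
\[
\|v\|^2/\beta\le sP_0+(1-s)P_1\le4\eps\|v\| .
\]
Thus $\|v\|\le4\beta\eps$ and $sP_0+(1-s)P_1\le16\beta\eps^2$. Next,
\begin{align*}
v^TM^{-1}v&=\max_z\{2v^Tz-z^TMz\}\\
&\le\max_z\{v^Tz-(1-s)z^T\nabla^2f_0z\}+\max_z\{v^Tz-sz^T\nabla^2f_1z\}\\
&=\frac{P_0}{4(1-s)}+\frac{P_1}{4s}\le\frac{4\beta\eps^2}{s(1-s)} .
\end{align*}
Since $\|y'(s)\|^2\le v^TM^{-1}v/\alpha$, we obtain
\[
\|y_1-y_0\|\le2\sqrt\kappa\,\eps\int_0^1\frac{ds}{\sqrt{s(1-s)}}=2\pi\sqrt\kappa\,\eps .
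\]
We also have $v^TM^{-1}v\le\|v\|^2/\alpha\le16\kappa\beta\eps^2$. Therefore
\[
f_0(y_1)-f_0(y_0)=\int_0^1s\,v^TM^{-1}v\,ds\le4\beta\eps^2\int_0^1\min\Big\{\frac1{1-s},4\kappa\Big\}ds=4\beta\eps^2(1+\ln4\kappa),
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{The averaged field.} Let $\sigma=\eps/(10\kappa)$, and let $B'$ be the ball of radius $3\kappa^2\eps+\sigma$ around $x_0$. A ball of radius $\sigma$ centered in $B$ occupies a fraction $\mu=(1+30\kappa^3)^{-d}$ of $B'$. Fix a net $Y\subset B$ with covering radius $\tau=\eps/(500\kappa^4d)$ and $|Y|\le(4500\kappa^6d)^d$; the usual volume argument provides one. Make selections at independent uniform points $X_1,\dots,X_Q\in B'$, where
\[
Q=\Big\lceil1250\,d\kappa^6\mu^{-2}\ln\frac{(2d+1)|Y|}\zeta\Big\rceil\le(2\kappa)^{O(d)}\ln(2/\zeta).
\]
For $y\in Y$, let $I_i(y)$ be the indicator of $\|X_i-y\|\le\sigma$. Define $\bar\p(y)$ by rounding $(Q\mu)^{-1}\sum_iI_i(y)\p(X_i)$ to a nearest point of $\frac{\eps}{5\sqrt d}\mathbb Z^d$. Extend $\bar\p$ to $B$ using a nearest point of $Y$. The rounding leaves only countably many possible fields in coordinates centered at $x_0$, so the choice of a compatible function is measurable.

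\medskip\noindent\textbf{Accuracy of the field.} Let $\xi$ be uniform in the unit ball, and put $\bar\nn(w)=\E\,\nn(w+\sigma\xi)$. By Eq.~\eqref{eq:warm}, on $B'$ we have $\|\nn(w)\|\le\kappa\|w-w_*\|\le G:=5\kappa^3\eps$. Two balls of radius $\sigma$ whose centers are within $\tau$ share a ball of radius $\sigma-\tau$. Hence, for $w,y\in B$ with $\|w-y\|\le\tau$,
\[
\|\bar\nn(w)-\bar\nn(y)\|\le2G\big(1-(1-\tau/\sigma)^d\big)\le2Gd\tau/\sigma=\eps/5 .
\]
We have $\E I_i(y)=\mu$ and $\E[I_i(y)\nn(X_i)]=\mu\bar\nn(y)$. By Hoeffding's inequality, a given coordinate of the sample mean of $I_i(y)\nn(X_i)$ deviates by more than $\mu\eps/(5\sqrt d)$ with probability at most $2\exp(-Q\mu^2/(1250d\kappa^6))$. The sample mean of $I_i(y)$ exceeds $6\mu/5$ with probability at most $\exp(-2Q\mu^2/25)$. So, with probability at least $1-\zeta$, all $y\in Y$ satisfy
\[
\Big\|\frac1{Q\mu}\sum_iI_i(y)\nn(X_i)-\bar\nn(y)\Big\|\le\frac\eps5,\qquad\frac1{Q\mu}\sum_iI_i(y)\le\frac65 .
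\]
Assume this event from now on. The selection errors then contribute at most $6\eps/5$, however they are chosen. Sampling, rounding and extension contribute at most $\eps/5$ each. Thus $\|\bar\p-\bar\nn\|\le9\eps/5$ on $B$.

\medskip\noindent\textbf{A compatible function.} Let $f(w)=\E\,\Lc(w+\sigma\xi)$. Then $f\in\F$ and $\Lc\le f\le\Lc+\beta\sigma^2/2$. Its minimizer $y_0$ has $\Delta(y_0)\le\beta\sigma^2/2$, so $\|y_0-w_*\|\le\sqrt\kappa\,\sigma\le\eps/10$ and $\|y_0-x_0\|\le3\kappa\eps$. By convexity of the matrix inverse,
\[
A(w):=\E\,[\HH(w+\sigma\xi)^{-1}]\succeq(\nabla^2f(w))^{-1}.
\]
Since $\|\g(w+\sigma\xi)-\nabla f(w)\|\le2\beta\sigma$, we have $\|\bar\nn-A\nabla f\|\le2\kappa\sigma=\eps/5$. Therefore $\|\bar\p-A\nabla f\|\le2\eps$ on $B$, and
\[
\ip{\nabla f}{\bar\p}\ge\nabla f^TA\nabla f-2\eps\|\nabla f\|\ge\lambda_f^2-2\eps\|\nabla f\| .
\]
So $f$ is compatible. Apply Lemma \ref{lem:path} with $f_0=f$ and with $f_1$ the function chosen by the estimator. It gives
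\begin{gather*}
\|\hat w-w_*\|\le2\pi\sqrt\kappa\,\eps+\eps/10\le7\sqrt\kappa\,\eps,\\
\Delta(\hat w)\le f(\hat w)-f(y_0)+\beta\sigma^2/2\le5\beta\eps^2(1+\ln4\kappa).
\end{gather*}
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:cross}}
Put $h=\eps\sqrt{\Lambda/d}$ and $\rho=N\sqrt d\,h=N\eps\sqrt\Lambda$. Condition on the past at the start of round $t$, and let $r_t=\|x_t-w_*\|$. Define $y=\min\{1,\rho/r_t\}(w_*-x_t)$, with $y=0$ if $r_t=0$. By convexity and $\Delta(x_t)\ge\alpha r_t^2/2$,
\[
\Lc(x_t+y)\le\Lc(x_t)-\frac\alpha2\min\{r_t^2,\rho r_t\}\le\Lc(x_t)-\frac{\alpha\rho r_t}2+\frac{\alpha\rho^2}8 .
\]
Round each coordinate of $y/h$ randomly and without bias to an adjacent integer. The result $z$ lies in $Z$, and satisfies $\E[hz]=y$ and $\E\|hz-y\|^2\le dh^2/4=\Lambda\eps^2/4$. By smoothness, the best candidate has
\[
\Lc_{\min}\le\E\,\Lc(x_t+hz)\le\Lc(x_t+y)+\beta\Lambda\eps^2/8 .
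\]
All candidates are within $2\rho$ of $x_t$, and $\|\g(x_t)\|\le\beta r_t$. Hence
\[
k\delta(\Lc_{\max}-\Lc_{\min})\le\frac{4\beta\rho r_t+2\beta\rho^2}{16\kappa}=\frac{\alpha\rho r_t}4+\frac{\alpha\rho^2}8 .
\]
Substituting these bounds in Lemma \ref{lem:tour},
\[
\E[\Lc(x_{t+1})\mid\text{past}]\le\Lc(x_t)-\frac{\alpha\rho}4(r_t-\rho)+11\beta\Lambda\eps^2 .
\]
We sum over $t<T$, and use Eq.~\eqref{eq:warm}, $T\ge\kappa$, $\Lambda\ge1$ and $N\le\kappa/N$:
\[
\E\|\hat w-w_*\|\le\frac1T\sum_{t<T}\E\,r_t\le\rho+\frac{4\kappa^2\eps^2}{\rho T}+\frac{44\kappa\Lambda\eps^2}\rho\le49\sqrt\Lambda\,\frac{\kappa\eps}N .
\]
Finally, the unit cubes centered in $Z$ lie in a ball of radius $(N+3/2)\sqrt d$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Thus $|Z|\le(11N)^d$. It follows that $k=O(d\ln2N)$, $\ln(1/\delta)=O(\ln(2\kappa d))$ and $\Lambda=O(d\ln^2(2\kappa d))$. Each of the $T$ rounds has fewer than $2|Z|$ merges, and each merge makes $O(\kappa^2\ln^2(2\kappa d))$ selections. \qed

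\section{Proofs of the Lower Bounds}\label{app:lower}
We take $w_0=0$. All hard instances arise from actual weighted subsets, in the following way. Given $\Lc\in\F$, a \emph{reference function} $\Lc_0\in\F$ and a weight $\gamma>0$, write $\Lc$ as the sum of the three strongly convex losses
\[
l_1=\Lc_0/(4\kappa),\qquad l_2=\Lc/2,\qquad l_3=\Lc/2-l_1 .
\]
The subset $\{1\}$ with weight $\gamma$ returns $\gamma\nn_{\Lc_0}$, and the subset $\{2\}$ with weight $1$ returns $\nn_{\Lc}$. The selection rule uses the first subset wherever it satisfies Eq.~\eqref{eq:err}, and the second elsewhere.

\subsection{Proof of Theorem \ref{thm:det}(ii)}
Run the method on the answers $\p(w)=w/\kappa$, which correspond to $\Lc_0=\frac\alpha2\|w\|^2$ and $\gamma=1/\kappa$. Let $z_1,\dots,z_q$ be the distinct points at which it selects, and let $\hat w$ be its output. Fix $0<r<\kappa\eps$ and a unit vector $u$ with $\ip u{\hat w}\le0$, so that $\|\hat w-ru\|\ge r$. Choose $\kappa'\in(1,\kappa)$ so close to $\kappa$ that
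\begin{equation}\label{eq:strict}
\|(z_i-ru)/\kappa'-z_i/\kappa\|<\eps\qquad\text{for all }i.
\end{equation}
For $\rho>0$, the function $\psi_\rho(y)=\rho\sqrt{\rho^2+\|y\|^2}$ satisfies
\[
\|\nabla\psi_\rho\|\le\rho,\qquad\nabla^2\psi_\rho(0)=I,\qquad0\preceq\nabla^2\psi_\rho(y)\preceq\min\{1,\rho/\|y\|\}I .
\]
Define
\[
\Lc(w)=\frac\alpha2\|w-ru\|^2+\alpha(\kappa'-1)\sum_{i=1}^q\psi_\rho(w-z_i).
\]
Every $w$ is at least half the minimum separation away from all but one of the $z_i$. Hence the Hessian of the sum is at most $(1+o(1))I$ as $\rho\to0$, uniformly in $w$, and $\Lc\in\F$ for small $\rho$. Moreover, $\nn(z_i)\to(z_i-ru)/\kappa'$ and $w_*\to ru$. By Eq.~\eqref{eq:strict}, for small $\rho$ all the answers satisfy Eq.~\eqref{eq:err}, and $\|w_*\|\le R$. The method therefore outputs $\hat w$ on this instance. Let $\rho\to0$ and then $r\to\kappa\eps$. \qed

\subsection{Proof of Theorem \ref{thm:lower}: The Radius}
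We construct $\Lc_{-1},\Lc_0,\Lc_1\in\F$ such that $\|\nn_{\Lc_{\pm1}}-\nn_{\Lc_0}\|\le\eps$ everywhere, and such that the minimizers of $\Lc_{\pm1}$ have norm at most $\kappa\eps$ and are at least $2\sqrt\kappa\,\eps/13$ apart. With reference $\Lc_0$ and $\gamma=1$, the output has the same distribution on $\Lc_1$ and $\Lc_{-1}$. On one of them, its error is then at least $\sqrt\kappa\,\eps/13$ with probability at least $1/2$.

If $\kappa<160$, take $\Lc_a(w)=\frac\alpha2\|w-a\eps u\|^2$ for a unit vector $u$. Otherwise let $\theta=\sqrt{160/\kappa}\le1$, and let $\nu$ be the odd function with
\[
\nu(y)=y\ \text{ on }[0,\tfrac12],\qquad\nu(y)=\tfrac12\ \text{ on }[\tfrac12,\tfrac32],\qquad\nu(y)=y-1\ \text{ on }[\tfrac32,\infty).
\]
For $a\in\{-1,0,1\}$, define
\[
E_a(y)=\exp\int_0^y\frac{1-\nu'(t)}{\nu(t)-a}\,dt,\qquad G_a(y)=\int_0^y(\nu(t)-a)E_a(t)\,dt,
\]
where the first integrand is taken to be zero unless $\frac12<|t|<\frac32$. On that set $|\nu-a|\ge\frac12$, so $E_a$ is continuous and $e^{-2}\le E_a\le e^2$. The continuous function $(\nu-a)E_a$ has derivative $E_a$ away from four points. Thus $G_a$ is twice continuously differentiable, with $G_a''=E_a$. Let
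\[
F_a(y,z)=G_a(y)+\tfrac12(\theta z-y+a)^2,\qquad\nabla^2F_a=\begin{pmatrix}E_a+1&-\theta\\-\theta&\theta^2\end{pmatrix}.
\]
The Hessian has trace at most $E_a+2<10$ and determinant $E_a\theta^2$. Its smaller eigenvalue is at least $\theta^2/(1+2e^2)\ge\theta^2/16$. Multiplying by the Hessian verifies that
\[
\nn_{F_a}(y,z)=\Big(\nu(y)-a,\ z+\frac{\nu(y)-y}\theta\Big).
\]
The second coordinate does not depend on $a$, yet the minimizer is $(2a,a/\theta)$. Writing $w=(y,z,w')$ with $w'\in\R^{d-2}$, set
\[
\Lc_a(w)=\frac{\beta\eps^2}{10}F_a(y/\eps,z/\eps)+\frac\alpha2\|w'\|^2 .
\]
Since $\beta\theta^2/160=\alpha$, we have $\Lc_a\in\F$. The Newton directions of $\Lc_{\pm1}$ and $\Lc_0$ differ by exactly $\eps$. The minimizers of $\Lc_{\pm1}$ have norm $\eps\sqrt{4+\kappa/160}\le\kappa\eps$, and are at least $2\eps/\theta\ge2\sqrt\kappa\,\eps/13$ apart. \qed

\subsection{Proof of Theorem \ref{thm:lower}: The Budget}
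For $\kappa<2$ the first term of the maximum is the larger one, so assume $\kappa\ge2$. Put
\[
\theta=\tfrac12(2Q)^{-1/(d-1)},\qquad r=\kappa\theta^2\eps/336,\qquad\rho=\theta\min\{\eps/4,r\}.
\]
We use the fact that a function that is homogeneous of degree two has Newton direction $w$ wherever its Hessian is invertible. This lets us hide a flat valley in a narrow cone.

\medskip\noindent\textbf{The loss.} Define
\[
\chi(z)=\|z\|\quad\text{if }\|z\|\ge\rho,\qquad\chi(z)=\frac{3\rho}8+\frac{3\|z\|^2}{4\rho}-\frac{\|z\|^4}{8\rho^3}\quad\text{otherwise}.
\]
This function is convex and twice continuously differentiable. With $b(z)=\max\{\|z\|,\rho\}$, it satisfies $\|z\|\le\chi\le b$, $\|\nabla\chi\|\le1$ and $\nabla^2\chi\preceq\frac3{2b}I$. For a unit vector $u$, let $\Phi(z)=\frac12(\chi(z)-\ip zu)^2$. Then
\[
0\preceq\nabla^2\Phi=(\nabla\chi-u)(\nabla\chi-u)^T+(\chi-\ip zu)\nabla^2\chi\preceq7I .
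\]
Let $A=I-(1-\theta)uu^T$, write $x=w-\eps u/2$, and define
\[
\Lc_u(w)=\frac{\beta-\alpha}7\,\Phi(Ax)+\frac\alpha2\|x-ru\|^2 .
\]
Then $\Lc_u\in\F$. Both terms vanish at $x=ru$, because $\theta r\ge\rho$. So $w_*=(r+\eps/2)u$, and $\|w_*\|\le\kappa\eps$.

\medskip\noindent\textbf{The Newton direction outside a cone.} Let $w_\perp$ be the component of $w$ orthogonal to $u$, and let
\[
C_u=\{w:\ip wu>0,\ \|w_\perp\|\le2\theta\ip wu\}.
\]
Put $z=Ax=w_\perp+\theta(\ip wu-\eps/2)u$. If $\|z\|\le\rho$, then $\ip wu\ge\eps/4$ and $\|w_\perp\|\le\theta\eps/4$, so $w\in C_u$. If $\ip zu>\|z\|/2$, then $\|w_\perp\|<\sqrt3\,\theta(\ip wu-\eps/2)$, and again $w\in C_u$.

Now fix $w\notin C_u$. Then $\|z\|>\rho$, and $\hat z=z/\|z\|$ satisfies $t:=1-\ip{\hat z}u\ge\frac12$. We have
\[
\nabla^2\Phi(z)=(\hat z-u)(\hat z-u)^T+t(I-\hat z\hat z^T).
\]
On a plane containing $\hat z$ and $u$, this matrix has trace $3t$ and determinant $t^3$, so its eigenvalues there are at least $t^2/3\ge1/12$. On the orthogonal complement it equals $tI$. Hence
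\[
\HH(w)\succeq\frac{(\beta-\alpha)\theta^2}{84}I\succeq\frac{\beta\theta^2}{168}I .
\]
Homogeneity gives $\nabla\Phi(z)=\nabla^2\Phi(z)z$, so $\g(w)=\HH(w)x-\alpha ru$. Therefore
\[
\|\nn(w)-w\|=\Big\|\frac\eps2u+\alpha r\HH(w)^{-1}u\Big\|\le\frac\eps2+\frac{168\,r}{\kappa\theta^2}=\eps .
\]
With reference $\frac\alpha2\|w\|^2$ and $\gamma=1$, every selection outside $C_u$ thus returns $w$.

\medskip\noindent\textbf{Finding the cone.} Let $u$ be uniform on the unit sphere. For $0<c<1$, the probability that $u$ makes an acute angle of sine at most $c$ with a fixed nonzero vector is
\[
\frac{\int_0^cs^{d-2}(1-s^2)^{-1/2}ds}{2\int_0^1s^{d-2}(1-s^2)^{-1/2}ds}\le\frac{c^{d-1}}2,
\]
as the substitution $s=cs'$ shows. Fix the random choices of the method, and run it on the answers $\p(w)=w$. The resulting selection points and output $\hat w$ do not depend on $u$. The probability that one of the selection points lies in $C_u$ is at most $Q(2\theta)^{d-1}/2=1/4$. If none does, the run on $\Lc_u$ is the same. Also, $\|\hat w-w_*\|<r/2$ forces $\hat w$ to be nonzero and to make an acute angle of sine at most $1/2$ with $u$. This has probability at most $2^{-d}\le1/4$. Averaging over the random choices of the method, there is a fixed $u$ for which, with probability at least $1/2$, the error is at least
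\[
\frac r2=\frac{\kappa\eps}{2688\,(2Q)^{2/(d-1)}} .
\]
Using whichever of the two constructions gives the larger bound proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:trade}}
An event of probability at least $2/3$ intersects every event of probability at least $1/2$. So Theorem \ref{thm:lower} forces $2700(2Q(K))^{2/(d-1)}\ge K$, which is the lower bound.

For the upper bound, let $N=CK\sqrt d\ln(2\kappa d)$ with a sufficiently large absolute constant $C$. If $N\le\sqrt\kappa$, Theorem \ref{thm:cross} and Markov's inequality give the required accuracy. The inequality $x^d\le d!\,e^x$ gives $\ln^d(2\kappa d)\le2\kappa d^{d+1}$. Since $2\le d\le K$ and $t_0=O(\kappa^2\ln2\kappa)$, the budget is $K^{O(d)}\kappa^{O(1)}$. If $N>\sqrt\kappa$, then $\sqrt\kappa<CK^{3/2}\ln(2\kappa^2)$, so $\kappa\le K^{O(1)}$. In this case Theorem \ref{thm:main} with $\zeta=1/3$ uses $K^{O(d)}$ selections and reaches radius $7\sqrt\kappa\,\eps\le\kappa\eps/K$. \qed

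\end{document}
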